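# The Communication Cost of One-Shot Learning in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study one-shot distributed learning, in which each machine observes a random loss function and sends one message, and the messages total $C$ bits. We determine the minimax excess risk of every sign-symmetric loss class that spans an $r$-dimensional space, once $C$ exceeds a polynomial in $r$. The risk is $\tilde\Theta(\sqrt{\kappa/C})$, where $\kappa$ measures how well a single machine can describe its loss. The hidden factors are polylogarithmic in $r$ and $C$ and do not otherwise depend on the parameter set. A multi-resolution estimator attains this rate while approximating the whole expected loss. We then show that $\kappa=O(r\log^2 2r)$ for every class. Consequently, for accuracy $\varepsilon$ below about $r^{-1/2}$, one-shot learning over the unit ball of any $r$-dimensional norm costs $\tilde\Theta(r/\varepsilon^2)$ bits. Messages of equal length can require $\tilde\Theta(r^{3/2}/\varepsilon^2)$ bits, and the one-shot cost of a class can be the square of its metric entropy.

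## 1 Introduction

Learning from data held on many devices is limited by what the devices can transmit. The limit is most severe in one-shot systems, where a device speaks once and hears nothing back. Much work has asked how short its message can be (Zhang et al., 2012, 2013; Sharifnassab et al., 2019).

The problem has the following general form. An unknown distribution $P$ generates loss functions from a known class $\mathcal F$. Each machine draws one function and sends a message about it. A server must then output a parameter $\theta$ that nearly minimizes $\mathbb E_{f\sim P}[f(\theta)]$. Tight bounds are known for particular classes. We ask which property of $\mathcal F$ decides the cost.

Let $r$ be the dimension of the span of $\mathcal F$, and let $C$ be the total number of bits. For classes closed under negation, in the regime of many machines, we

- a) characterize the minimax excess risk up to polylogarithmic factors in $r$ and $C$, and give one estimator that attains it for every class (Theorem 1);
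- b) show that this risk is always $\tilde O(\sqrt{r/C})$, which is tight for the unit ball of every norm (Theorem 2 and Corollary 1);
- c) show that equal message lengths cannot always attain it, and that metric entropy does not determine it (Propositions 2 and 3).

### 1.1 Background

Zhang et al. (2012) analyzed the average of local empirical minimizers. Its bias does not decrease with the number $m$ of machines. Sharifnassab et al. (2019) removed this obstacle for smooth convex losses on $[-1,1]^d$ with a strongly convex mean. With $n$ samples per machine, their Multi-Resolution Estimator (MRE) has error $\tilde O(m^{-1/\max(d,2)}n^{-1/2})$. Salehkaleybar et al. (2021) proved a matching lower bound for fixed $d$.

These papers draw two lessons. Many machines should describe the loss coarsely and a few should describe each fine detail. Also, in one shot, finding a minimizer is as hard as approximating the whole landscape. Both lessons were established for a specific smoothness class, with a gap between the bounds that grows with $d$.

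For linear losses, approximating the landscape is mean estimation. In the Euclidean norm, accuracy $\varepsilon$ costs $\tilde\Theta(r/\varepsilon^2)$ bits (Zhang et al., 2013; Suresh et al., 2017). Sharp results also exist for discrete distributions (Han et al., 2018; Acharya et al., 2020) and for gradients in $\ell_p$ spaces (Mayekar and Tyagi, 2020). The algorithms rely on the structure of these norms. For an arbitrary norm, the standard reduction through John's ellipsoid gives $\tilde O(r^2/\varepsilon^2)$ bits. In the related statistical query model, the difficulty depends strongly on the norm (Feldman et al., 2017; Li et al., 2019).

The closest general results concern local privacy. Edmonds et al. (2020, 2022) characterize non-interactive private learning by a factorization norm, and show that learning and estimation are nearly equivalent. Their bounds differ by the logarithm of the number of hypotheses. For an $r$-dimensional class this factor can be of order $r$, which is the entire gap between the two bounds above.

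### 1.2 Our contributions

We prove both lessons of MRE for every symmetric class of finite dimension, without a union bound over parameters. The governing quantity is built from the covariance that a loss retains after $k$ bits about it have been revealed.

There are three main steps. First, the server learns near-optimal nonlinear decoders from a few uncompressed samples, without contacting the machines. Second, any protocol yields a single $k$-bit channel, and the residuals of that channel define perturbations of $P$ that the protocol cannot detect. Third, in any norm, Gaussian noise of size $\sigma$ leaves a residual covariance of Gaussian size only $\tilde O(\sqrt\sigma)$.

Several ingredients are borrowed.

- The telescoping estimator is that of MRE and of multilevel Monte Carlo (Heinrich, 2001). Zukerman et al. (2025) also apply it to compression.
- Decoder training is a form of approachability (Blackwell, 1956) with matrix exponential weights (Ahlswede and Winter, 2002; Tsuda et al., 2005).
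- We simulate channels by rejection sampling (Harsha et al., 2010). Its cost is bounded through the Wills functional (Vitale, 1996; Mourtada, 2023).
- Our lower bounds use Fisher information (Barnes et al., 2020) and choose the perturbation after the channels (Acharya et al., 2020).
- The third step uses Pisier's $K$-convexity theorem. It is related to the comparison of norms by stochastic localization (Eldan and Lehec, 2014).

### 1.3 Outline

Section 2 defines the model. Section 3 gives the algorithms and main theorems. Section 4 contains examples and separations, and Section 5 discusses limitations and open problems. All proofs are in the appendices.

## 2 Problem Definition

Let $\Theta$ be any set and $\mathcal F$ a class of bounded real functions on $\Theta$. We identify functions that differ by a constant, and use the norm
$$\|f\|=\sup_\theta f(\theta)-\inf_\theta f(\theta).$$

**Assumption 1.** The following hold throughout.

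- The span $V$ of $\mathcal F$ has finite dimension $r$. Its unit ball is denoted by $K$.
- $\mathcal F$ is compact and $\max_{f\in\mathcal F}\|f\|=1$.
- $\mathcal F$ is symmetric: $\mathcal F=-\mathcal F$.

Symmetry holds in agnostic binary classification, since flipping a label turns $f$ into $1-f$. Every norm on $\mathbb R^r$ arises, by taking linear losses on the dual ball scaled by $1/2$. Upper bounds extend to a non-symmetric class by passing to $\mathcal F\cup(-\mathcal F)$.

A *$k$-bit channel* $Q$ draws a random seed independently of its input $f$. It then produces $k$ bits from $f$, the seed and private coins. Its output $Q(f)$ consists of the seed and these bits.

In a *protocol with budget $C$*, machines $i=1,\dots,m$ observe independent functions $f^i\sim P$. Machine $i$ sends $Y^i=Q_i(f^i)$, where $Q_i$ is a $b_i$-bit channel, $b_i\ge1$ and $\sum_i b_i\le C$. The protocol chooses $m$, so $m\le C$. Different machines have independent seeds. Seeds only strengthen our lower bounds, and Appendix I removes them from the algorithms at a logarithmic cost.

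Let $F=\mathbb E_{f\sim P}[f]$. The server outputs either a parameter $\hat\theta$ or a function $\hat F$. The minimax errors over protocols with budget $C$ are
$$\mathrm{Opt}(C)=\inf\sup_P\mathbb E\big[F(\hat\theta)-\inf F\big],\qquad \mathrm{Est}(C)=\inf\sup_P\mathbb E\|\hat F-F\|.$$
Minimizing $\hat F$ shows that $\mathrm{Opt}(C)\le\mathrm{Est}(C)$.

We write $\log$ for the base-2 logarithm and put $L=\log(4rC)$. The letter $c$ denotes absolute constants that may change between occurrences. A tilde hides powers of $L$.

## 3 Algorithms and Main Results

We first give a simple estimator with equal message lengths. We then present the main estimator with its matching lower bound, and finally bound the error in terms of $r$ alone.

For a covariance $\Sigma$ on $V$, let $\gamma(\Sigma)=\mathbb E\|G\|$, where $G\sim N(0,\Sigma)$. Splitting $G$ into independent Gaussians shows that $\gamma$ is monotone in the semidefinite order $\preceq$, and that
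$$\gamma(\Sigma+\Sigma')\le\gamma(\Sigma)+\gamma(\Sigma'),\qquad\gamma(a\Sigma)=\sqrt a\,\gamma(\Sigma).\tag{1}$$

By the theorems of Figiel and Tomczak-Jaegermann and of Pisier (Pisier, 1989, Theorems 2.5 and 3.11), $V$ has coordinates in which a standard Gaussian vector $g$ satisfies
$$\gamma(I)=\mathbb E\|g\|=1,\qquad\mathbb E\sup_{x\in K}\langle x,g\rangle\le w,\quad\text{where } w=cr\log(2r).\tag{2}$$
We fix these coordinates. We write $|\cdot|$ for the Euclidean norm and $u^{\otimes2}$ for $uu^T$.

### 3.1 A naive approach with equal message lengths

With $b$ bits, a machine can deliver a noisy copy of its loss.

> Put $\sigma=3w/b$. The seed of each machine is a list of $2^b-1$ random points. By rejection sampling, the machine selects a point distributed as $f^i+\sigma g$ and sends its index, or reports failure. The server adds the selected points and divides by the expected number of successes.

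**Proposition 1.** *For all $m,b\ge1$, this estimator satisfies*
$$\mathbb E\|\hat F-F\|\le\frac c{\sqrt m}\Big(\sqrt r+\frac{r\log(2r)}b\Big).$$

The proof is in Appendix A. Taking $b\approx\sqrt r$ gives accuracy $\varepsilon$ with $\tilde O(r^{3/2}/\varepsilon^2)$ bits. Section 4 shows that no protocol with equal lengths does better for all norms.

### 3.2 The main algorithm

For a distribution $P$ on $\mathcal F$ and a channel $Q$, define the *residual covariance*
$$\Sigma(P,Q)=\mathbb E\big(f-\mathbb E[f\mid Q(f)]\big)^{\otimes2},\qquad f\sim P.$$
The complexity $\kappa$ of the class is given by
$$\rho_k=\inf_{k\text{-bit }Q}\ \sup_P\ \gamma\big(\Sigma(P,Q)\big),\qquad\kappa=\sup_{k\ge0}\,(k+1)\rho_k^2.\tag{3}$$
These quantities involve one machine and one sample, and they do not depend on coordinates.

For every $k\ge0$, the body $K$ is covered by $2^k$ closed Euclidean balls of diameter
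$$R_k=cw\min\Big\{\frac1{\sqrt{k+1}},\frac{\sqrt r}{k+1}\Big\}.\tag{4}$$
For $k\le r$ this follows from (2) and Sudakov's inequality. For $k>r$, cover each of the $2^r$ balls by $2^{k-r}$ balls of relative radius $3\cdot2^{-(k-r)/r}$. Let $\mathrm{cell}_k(f)$ be the first ball that contains $f$.

Fix a $1/C$-net $\mathcal N\subseteq\mathcal F$ of size at most $(3C)^r$. Each machine first rounds its function to $\mathcal N$. Let $t$ be the least integer with $2^t\ge r\log(3C)$. For $0\le l<t$, put $k_l=2^l-1$ and choose a $k_l$-bit channel $Q^l$ with
$$\sup_P\gamma\big(\Sigma(P,Q^l)\big)\le2\sqrt{\kappa/2^l}.\tag{5}$$
The *view of $f$ at level $l$* is $Y_l=(Q^l(f),\mathrm{cell}_{k_l}(f))$. We take $Y_0$ to be empty and $Y_t=f$. The machines have two roles.

- **Training:** $N=\lfloor C/2^{t+1}\rfloor$ machines send $Y_t$.
- **Level $l$,** for $1\le l\le t$: $m_l=\lfloor C/(6t2^l)\rfloor$ machines send both $Y_l$ and $Y_{l-1}$.

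A level-$l$ message has at most $3\cdot2^l$ bits, so the budget is respected. From the training samples, the server computes decoders $\phi_l$ that predict $f$ from $Y_l$, as described in Appendix G. Here $\phi_0$ is a constant and $\phi_t(f)=f$. The server forms
$$\hat F=\phi_0+\sum_{l=1}^t\frac1{m_l}\sum_{i\text{ at level }l}\big(\phi_l(Y_l^i)-\phi_{l-1}(Y_{l-1}^i)\big)\tag{6}$$
and minimizes it. If $m_t=0$, it sets $\hat F=0$.

**Theorem 1.** *For every class satisfying Assumption 1 and every budget $C\ge1$,*
$$\frac1c\sqrt{\frac\kappa C}-\frac{c\,(rL)^{3/2}}C\ \le\ \mathrm{Opt}(C)\ \le\ \mathrm{Est}(C)\ \le\ cL^{3/2}\sqrt{\frac\kappa C}+\frac{c\,r^{3/2}L^{7/2}}C.$$
*The estimator (6) attains the upper bound. In particular, both minimax errors are $\tilde\Theta(\sqrt{\kappa/C})$ when $C\ge cr^3L^4/\kappa$.*

The proof is in Appendix B. Taking $P$ uniform on $\pm f$ with $\|f\|=1$ gives $\kappa\ge2/\pi$, so the threshold on $C$ is at most $\tilde O(r^3)$.

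### 3.3 A bound that holds for every class

**Theorem 2.** *Every class satisfies $\kappa\le cr\log^2(2r)$. If $\mathcal F=K$, then $\kappa\ge r/200$.*

The proof is in Appendix C. It uses the same noisy copies as the naive approach. Averaging them incurs noise of size $\sigma$, whereas decoding them first leaves a covariance with $\gamma=\tilde O(\sqrt\sigma)$. Combining the two theorems gives the following.

**Corollary 1.** *Every class can be learned to expected excess risk $\varepsilon\le1$ in one shot with $\tilde O(r/\varepsilon^2+r^{3/2}/\varepsilon)$ bits. If $\mathcal F$ is the unit ball of any $r$-dimensional norm and $C\ge cr^2L^4$, then*
$$\frac1c\sqrt{\frac rC}\ \le\ \mathrm{Opt}(C)\ \le\ \mathrm{Est}(C)\ \le\ cL^{5/2}\sqrt{\frac rC}.$$

The number of samples needed varies with the norm, from $1/\varepsilon^2$ for $\ell_2$ to $r/\varepsilon^2$ for $\ell_1$. In the regime of Corollary 1, the number of bits is the same for all norms up to logarithmic factors.

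## 4 Examples

Let $\Theta\subset\mathbb R^d$ be bounded with nonempty interior, and let $\mathcal F$ contain all polynomials of degree at most $p$ with $\|f\|\le1$. Corollary 1 gives the optimal rate with $r=\binom{d+p}p-1$, whatever the shape of $\Theta$.

Next, suppose that the convex losses of Sharifnassab et al. (2019) lie in a known $r$-dimensional space. Apply Corollary 1 to the norm $\sup_\theta|\nabla f(\theta)|$, and output a minimizer of $|\nabla\hat F|$. For strong convexity constant $\lambda$ and $C\ge cr^2L^4$, the parameter error is $\tilde O(\lambda^{-1}\sqrt{r/C})$, with no further dependence on $d$.

The next example shows that several message lengths are needed.

**Proposition 2.** *For every even $r$ there is a norm on $\mathbb R^r$ with the following property. Let $\mathcal F=K$ and $C\ge r^2L$. Every protocol with budget $C$ and equal message lengths has worst-case expected excess risk at least*
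$$\frac{r^{3/4}}{c\sqrt{C\log(2r)}}-\frac1C.$$

The proof is in Appendix D. Thus Proposition 1 is order optimal for equal lengths in the worst case, and (6) saves a factor of about $\sqrt r$ in bits.

One might expect the cost to be governed by the number of bits that describe $F$, that is, by metric entropy. This fails in high dimension.

**Proposition 3.** *For every prime power $q$ there is a class with $r=O(q^3)$ such that:*

- *for $\varepsilon\le1$, every expected loss can be described to accuracy $\varepsilon$ with $O(q\varepsilon^{-2}\log(q/\varepsilon))$ bits;*
- *$\mathrm{Opt}(C)\ge q/(c\sqrt C)-1/C$ whenever $C\ge q^2L$.*

The proof is in Appendix E. At accuracy $1/(c\sqrt{\log q})$, a party who knows $F$ needs $\tilde O(q)$ bits, while one-shot learning needs $\Omega(q^2)$.

## 5 Discussion

For symmetric classes and many machines, the cost of one-shot learning is set by the trade-off (3) between message length and residual covariance. A multi-resolution estimator is order optimal for every such class. Finding a minimizer is as hard as approximating the expected loss everywhere, even when the parameter set is exponentially large.

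The characterization requires a budget polynomial in $r$. It therefore complements the $m^{-1/d}$ rates for infinite-dimensional classes and does not imply them. We do not know whether the term $r^{3/2}/\varepsilon$ in Corollary 1 can be removed.

Our lower bounds are for one sample per machine. They persist when each machine draws many samples from its own randomly chosen distribution, since that distribution may be a point mass. The case of $n>1$ samples from a common distribution remains open for general classes, as does learning without symmetry. Finally, our channels and decoders are not computationally efficient.

# Appendices

## A Proof of Proposition 1

**Lemma 1.** *Let $k\ge1$ and $\sigma=3w/k$. There is a $k$-bit channel on $K$ that reports failure with a probability $\delta\le2^{-k/2}$ that does not depend on the input $f$. Given $f$ and success, it delivers a vector with law $N(f,\sigma^2I)$.*

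*Proof.* Let $\varphi$ be the density of $N(0,\sigma^2I)$, and put $\bar\varphi(y)=\sup_{x\in K}\varphi(y-x)$. Vitale (1996) proved that every bounded centered Gaussian process satisfies $\mathbb E\exp\sup_x(X_x-\frac12\operatorname{var}X_x)\le\exp\mathbb E\sup_xX_x$. Hence
$$\Lambda:=\int\bar\varphi=\mathbb E\exp\sup_{x\in K}\Big(\frac{\langle x,g\rangle}\sigma-\frac{|x|^2}{2\sigma^2}\Big)\le e^{w/\sigma}\le2^{k/2}.$$

The seed consists of $2^k-1$ independent points with density $\bar\varphi/\Lambda$. The machine accepts a point $y$ with probability $\varphi(y-f)/\bar\varphi(y)$ and sends the first accepted index. Each point is accepted with probability $1/\Lambda$, and an accepted point has density $\varphi(\cdot-f)$. Finally, $\delta=(1-1/\Lambda)^{2^k-1}\le\Lambda/(\Lambda+2^k-1)\le2^{-k/2}$. ∎

By John's theorem there is a Euclidean norm $|\cdot|_J$ with
$$\|x\|\le|x|_J\le\sqrt r\,\|x\|.\tag{7}$$
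Let $\chi_i$ indicate success at machine $i$. The estimator has the law of
$$\frac1{(1-\delta)m}\sum_i\chi_i(f^i+\sigma g_i),$$
with independent standard Gaussians $g_i$ and $1-\delta>1/4$. The terms in $f^i$ have total mean $F$. Bounding their variance in $|\cdot|_J$ shows that they contribute expected error at most $2\sqrt{r/m}$. By (2), the noise contributes at most $4\sigma/\sqrt m$. ∎

## B Proof of Theorem 1

### B.1 The upper bound

We use two lemmas, proved in Appendices F and G.

**Lemma 2.** *Let $z_i\in\mathbb R^r$ be finitely many independent vectors with $|z_i|\le R$, and put $S=\sum_i\mathbb Ez_i^{\otimes2}$. For every linear map $M:\mathbb R^r\to V$,*
$$\mathbb E\Big\|M\sum_i(z_i-\mathbb Ez_i)\Big\|\le4\gamma(MSM^T)+8R\sqrt L\,\gamma(MM^T).$$

**Lemma 3.** *Suppose that $\gamma(\Sigma(P',Q))\le\rho$ for all $P'$, and let $Y=(Q(f),\mathrm{cell}_k(f))$. From $N$ independent samples of an unknown $P$ on $\mathcal N$, one can compute a decoder $\phi$ with $|f-\phi(Y)|\le R_k$ such that*
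$$\mathbb E\,\gamma(D)\le2\rho+cR_k\sqrt{L/N}.$$
*Here $D=\mathbb E[(f-\phi(Y))^{\otimes2}\mid\phi]$ for a fresh sample $f\sim P$.*

We have $2^t\le2rL$ and $t\le2L$. If $m_t=0$, then $C<24rL^2$ and the claimed bound exceeds $\|F\|$. Otherwise
$$m_l\ge\frac C{12t2^l},\qquad N\ge\frac C{8rL}.\tag{8}$$
Rounding changes $F$ by at most $1/C$, so we may assume that $P$ is supported on $\mathcal N$.

For $l<t$, take $\phi_l$ and $D_l$ from Lemma 3. Put $e_l=f-\phi_l(Y_l)$, so that $e_t=0$, and condition on the training samples. The expectation of (6) telescopes to $F$. Each level-$l$ summand equals $e_{l-1}-e_l$.

Thus $\hat F-F$ is a signed sum of at most $2t$ centered averages. Each averages at least $m_{l+1}$ independent copies of some $e_l$ with $l<t$. By Lemma 2, its expected norm is at most
$$\frac{4\gamma(D_l)}{\sqrt{m_{l+1}}}+\frac{8R_{k_l}\sqrt L}{m_{l+1}}.$$

By (4), $2^{l/2}R_{k_l}\le cw$ and $2^lR_{k_l}\le cw\sqrt r$. Averaging over the training samples, and using Lemma 3, (5) and (8), bounds the last display by
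$$c\sqrt{\frac{t\kappa}C}+cw\sqrt{\frac{tL}{NC}}+\frac{cwt\sqrt{rL}}C\ \le\ c\sqrt{\frac{L\kappa}C}+\frac{cr^{3/2}L^{5/2}}C.$$
Summing the $2t$ terms proves the upper bound.

### B.2 The lower bound

Fix a protocol with channels $Q_1,\dots,Q_m$, where we may assume $m\ge1$. Put $\alpha=1/200$. The next lemma, proved in Appendix H, turns a statistic that the messages barely reveal into a lower bound. It does not depend on the coordinates in $V$.

**Lemma 4.** *Let $f\sim P$, let $\zeta$ be an independent uniform sign, and let $v:\mathcal F\to\mathbb R^r$. Put*
$$A=\mathbb E[f\,v(f)^T],\qquad J=\sum_{i=1}^m\mathbb E\Big[\mathbb E\big[\zeta v(f)\mid Q_i(\zeta f)\big]^{\otimes2}\Big].$$
*If $|v(f)|\le\alpha/\sqrt L$ almost surely and $J\preceq\alpha^2I$, then the protocol has worst-case expected excess risk at least $\frac14\mathbb E\|Ag\|-1/C$.*

**A single channel.** Fix $k$ with $\rho_k>0$. Put $j=\lfloor k/2\rfloor$ and $T=\lfloor jm/(2C)\rfloor$. Since $m\le C$,
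$$\frac{T+1}m\ge\max\Big\{\frac j{2C},\frac1C\Big\}\ge\frac{k+1}{6C}.\tag{9}$$

A *probe* of $f$ is a triple $(i,\zeta,Q_i(\zeta f))$ with $i$ and $\zeta$ uniform. Let $U_s$ consist of $\mathrm{cell}_j(f)$ and the first $s$ of a sequence of probes of $f$, each made with fresh randomness.

The first $T$ probes contain at most $TC/m\le j/2$ message bits in expectation. With probability at least $1/2$ they contain at most $j$ bits, and this event depends only on the indices $i$. Conditioning $U_T$ on the event defines a $k$-bit channel $Q$, with the indices and signs placed in its seed.

Choose $P$ with $\gamma(\Sigma(P,Q))\ge\rho_k/\sqrt2$. For $f\sim P$, define
$$e_s=f-\mathbb E[f\mid U_s],\qquad\Sigma_s=\mathbb Ee_s^{\otimes2},\qquad h_s(f)=\mathbb E[e_s\mid f].$$
The matrices $\Sigma_s$ decrease in $s$. The conditioning event has probability at least $1/2$, so $\Sigma(P,Q)\preceq2\Sigma_T$. Therefore
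$$\gamma(\Sigma_T)\ge\rho_k/2.\tag{10}$$

**Properties of the residuals.** Cells are convex, so $|h_s|\le R_j$. Also $\mathbb E[fh_s^T]=\mathbb E[fe_s^T]=\Sigma_s$.

For a statistic $h$ and a probe $\Pi$, write $\mathcal J(h)=\mathbb E[\mathbb E[h(f)\mid\Pi]^{\otimes2}]$. Take $\Pi$ to be probe number $s+1$. It is independent of $U_s$ given $f$, and $\mathbb E[e_{s+1}\mid\Pi]=0$. Thus $\mathbb E[h_s\mid\Pi]=\mathbb E[e_s-e_{s+1}\mid\Pi]$. Jensen's inequality and orthogonality give
$$\mathcal J(h_s)\preceq\Sigma_s-\Sigma_{s+1}.\tag{11}$$

**The statistic.** Put
$$\tau^2=\frac{\alpha^2(k+1)}{12C},\qquad\eta=\frac{\tau R_j\sqrt L}\alpha,\qquad S_s=\Sigma_s+\eta^2I,$$
and define
$$v=\frac\tau{T+1}\sum_{s=0}^TS_T^{1/2}S_s^{-1}h_s.$$
For $s\le T$ we have $\eta^2I\preceq S_T\preceq S_s$, so $S_T^{1/2}S_s^{-1}$ has operator norm at most $1/\eta$. Hence $|v|\le\tau R_j/\eta=\alpha/\sqrt L$.

Every positive definite $X$ satisfies $I-X\preceq X^{-1}-I$. With $X=S_s^{-1/2}S_{s+1}S_s^{-1/2}$, this gives
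$$S_s^{-1}(\Sigma_s-\Sigma_{s+1})S_s^{-1}\preceq S_{s+1}^{-1}-S_s^{-1}.$$
Use this for $s<T$, and bound the left side by $S_T^{-1}$ for $s=T$. The sum over $s\le T$ is then at most $2S_T^{-1}$. By (11) and the matrix convexity of $\mathcal J$,
$$\mathcal J(v)\preceq\frac{2\tau^2}{T+1}I.$$
Revealing $\zeta$ can only increase each term of $J$. So $J\preceq m\mathcal J(v)\preceq\alpha^2I$ by (9), and Lemma 4 applies.

It remains to bound $A$. Since $\Sigma_sS_s^{-1}=I-\eta^2S_s^{-1}$,
$$A=\tau(S_T^{1/2}-\Delta),\qquad\Delta=\frac{\eta^2}{T+1}\sum_{s=0}^TS_s^{-1}S_T^{1/2}.$$
The operator norm of $\Delta$ is at most $\eta$, so $\mathbb E\|\Delta g\|\le\eta$. By (10), $\mathbb E\|Ag\|\ge\tau\rho_k/2-\tau\eta$. By (4),
$$\tau\eta\le\frac{c(k+1)R_j\sqrt L}C\le\frac{c(rL)^{3/2}}C.$$
Lemma 4 now bounds the risk below by $c^{-1}\sqrt{(k+1)\rho_k^2/C}-c(rL)^{3/2}/C$. Taking the supremum over $k$ completes the proof. ∎

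## C Proof of Theorem 2

We use the $K$-convexity theorem (Pisier, 1989, Theorem 2.5) in the following form. If $u:\mathbb R^r\to K$ is measurable and $M=\mathbb E[u(g)g^T]$, then $\mathbb E\|Mg\|\le c\log(2r)$.

Fix $P$ and $\sigma>0$. Let $f\sim P$ be independent of $g$. Put $Z=f+\sigma g$, $\bar f=\mathbb E[f\mid Z]$ and $\Sigma=\mathbb E(f-\bar f)^{\otimes2}$. The residual $f-\bar f$ is orthogonal to both $\bar f$ and $Z$, and $\mathbb E[fg^T]=0$. Therefore
$$\Sigma=\mathbb E[(f-\bar f)f^T]=-\sigma\,\mathbb E[(f-\bar f)g^T]=\sigma\,\mathbb E[\bar fg^T].$$

The function $u(g)=\mathbb E[\bar f\mid g]$ takes values in $K$. Hence $\gamma(\Sigma^2)=\mathbb E\|\Sigma g\|\le\lambda$, where $\lambda=c\sigma\log(2r)$. Since $2\lambda\Sigma\preceq\Sigma^2+\lambda^2I$, equations (1) and (2) give
$$\gamma(\Sigma)\le\frac{\gamma(\Sigma^2)+\lambda}{\sqrt{2\lambda}}\le\sqrt{2\lambda}.\tag{12}$$

By (7), $\rho_0\le\sqrt r$. For $k\ge1$, let $Q$ be the channel of Lemma 1, with $\sigma=3w/k$. Failure is independent of $f$, so $\Sigma(P,Q)\preceq\Sigma+\delta\operatorname{Cov}(f)$. By (12),
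$$\rho_k\le c\sqrt{w\log(2r)/k}+2^{-k/4}\sqrt r.$$
This proves $\kappa\le cr\log^2(2r)$.

Now let $\mathcal F=K$, let $P$ be uniform on $K$, and let $Q$ be any $r$-bit channel. Put $\Sigma=\Sigma(P,Q)$. Gaussians maximize differential entropy $h$ for a given covariance, so
$$\ln\operatorname{vol}(K)-r\ln2\le h(f\mid Q(f))\le\tfrac12\ln\det(2\pi e\Sigma).$$
The density of $G\sim N(0,\Sigma)$ is therefore at most $(2\sqrt e)^r/\operatorname{vol}(K)$. It follows that $\Pr(\|G\|\le1/(4\sqrt e))\le2^{-r}$. Thus $\rho_r\ge1/(8\sqrt e)$ and $\kappa\ge r/200$. ∎

## D Proof of Proposition 2

Let $X$ be a vector of $2b$-wise independent uniform signs, and let $Q$ be a $b$-bit channel. We claim that
$$\mathbb E\big|\mathbb E[X\mid Q(X)]\big|^2\le4b.\tag{13}$$
This is a moment version of the trace bounds of Barnes et al. (2020). Condition on the seed, and let $p_y>0$ be the probability of message $y$. For a unit vector $u$, Khintchine's inequality gives $\mathbb E\langle u,X\rangle^{2b}\le(2b)^b$. Hölder's inequality then gives $|\mathbb E[X\mid y]|^2\le2b\,p_y^{-1/b}$. By concavity, $\sum_yp_y\,p_y^{-1/b}\le(2^b)^{1/b}=2$, which proves (13).

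Put $d=r/2$ and $k=\lceil\sqrt d\rceil$. There is a $2k$-wise independent sign vector in $\mathbb R^d$ with at most $(2d)^{2k}$ possible values. To obtain it, take one bit from each of $d$ evaluations of a random polynomial of degree below $2k$, over a binary field of size between $d$ and $2d$.

Let $H$ be the convex hull of these values and their negatives. It has nonempty interior because the vector has identity covariance. Give $\mathbb R^d\oplus\mathbb R^d$ the norm $\max\{\|x\|_1,\|x'\|_H\}$, where $\|\cdot\|_H$ has unit ball $H$. We apply Lemma 4 in these natural coordinates. Let $b$ be the common message length.

**Case $b\ge k$.** Then $m\le C/\sqrt d$. Let $f$ be a uniform basis vector of the first block. Put $v=\tau f$ with $\tau^2=\alpha^2d^{3/2}/C$. Then $|v|\le\alpha/\sqrt L$ and $J\preceq(m\tau^2/d)I\preceq\alpha^2I$. The map $A$ is $\tau/d$ times the projection on the first block. Hence $\mathbb E\|Ag\|=\tau\sqrt{2/\pi}$, as required.

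**Case $b<k$.** Let $f$ be the sign vector in the second block. Then $X=\zeta f$ is also $2k$-wise independent. By (13), the $d\times d$ matrix $\sum_i\mathbb E[\mathbb E[X\mid Q_i(X)]^{\otimes2}]$ has trace at most $4C$. Let $\Gamma$ project onto its eigenspaces with eigenvalue at most $8C/d$. The rank of $\Gamma$ is at least $d/2$.

Put $v=\tau\Gamma f$ with $\tau^2=\alpha^2d/(8C)$. Then $|v|\le\tau\sqrt d\le\alpha/\sqrt L$, $J\preceq\alpha^2I$ and $A=\tau\Gamma$. We have $|\Gamma g|^2\le\|\Gamma g\|_H\max_{x\in H}\langle x,\Gamma g\rangle$. Cauchy–Schwarz and the bound on a maximum of $2(2d)^{2k}$ Gaussians give
$$d/c\le(\mathbb E|\Gamma g|)^2\le\mathbb E\|\Gamma g\|_H\cdot c\sqrt{dk\log(2d)}.$$
Thus $\mathbb E\|Ag\|\ge d^{3/4}/(c\sqrt{C\log(2d)})$, and Lemma 4 finishes the proof. ∎

## E Proof of Proposition 3

Take a projective plane of order $q$. Let $V$ have one coordinate for each incident pair of a point $p$ and a line $\ell$, with norm
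$$\|x\|=\max_\ell\sum_{p\in\ell}|x_{p\ell}|.$$
For a point $p$ and signs $s=(s_\ell)_{\ell\ni p}$, let $f_{p,s}$ have entry $s_\ell$ at $(p,\ell)$ and zeros elsewhere. These vectors form $\mathcal F$.

**Description length.** Let $\mu_p$ be the probability of the point $p$ under $P$, so that $|F_{p\ell}|\le\mu_p$. Call a point heavy if $\mu_p>\varepsilon^2/4$. Call a line heavy if its non-heavy points have total mass above $\varepsilon$.

There are at most $4/\varepsilon^2$ heavy points. There are fewer than $h=\lceil2/\varepsilon\rceil$ heavy lines. Indeed, two lines share one point, so $h$ heavy lines would carry mass above $h\varepsilon-\binom h2\varepsilon^2/4>1$.

Keep only the $O(q/\varepsilon^2)$ coordinates that belong to a heavy point or a heavy line, and round each to accuracy $\varepsilon/(q+1)$. This describes $F$ to accuracy $2\varepsilon$ with the stated number of bits. Now rescale $\varepsilon$.

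**Lower bound.** Fix a protocol. For uniform signs $s$, put
$$I_{p\ell}=\sum_i\mathbb E\big[\mathbb E[s_\ell\mid Q_i(f_{p,s})]^2\big].$$
By (13), $\sum_{\ell\ni p}I_{p\ell}\le4C$ for every $p$. There are equally many points and lines, so some line $\ell$ has $\sum_{p\in\ell}I_{p\ell}\le4C$. At least half of its points satisfy $I_{p\ell}\le8C/(q+1)$. Call these points good.

Let $P$ choose $p$ uniformly on $\ell$ and $s$ uniformly. Put $\tau^2=\alpha^2(q+1)^2/(8C)$. Let $v(f_{p,s})$ have the single nonzero entry $\tau s_\ell$ at $(p,\ell)$ if $p$ is good, and be zero otherwise. Then $|v|\le\tau\le\alpha/\sqrt L$.

Here $\zeta f$ has law $P$ and $\zeta v(f)=v(\zeta f)$. Conditioning also on $p$ bounds $J$ by a diagonal matrix with entries $\tau^2I_{p\ell}/(q+1)\le\alpha^2$ at the good coordinates. The map $A$ is $\tau/(q+1)$ times the projection on these coordinates. Thus $\mathbb E\|Ag\|\ge\tau/\sqrt{2\pi}$, and Lemma 4 applies. ∎

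## F Proof of Lemma 2

The following potential argument is also used in Appendix G.

**Lemma 5.** *Let $A_s,B_s$, for $s\le N$, be adapted random $r\times r$ matrices with $0\preceq A_s,B_s\preceq R^2I$. Put $\beta=1/(10R^2)$ and $W_s=\exp\big(\beta\sum_{u<s}(A_u-2B_u)\big)$. Suppose that $\operatorname{tr}(W_s(A_s-B_s))$ has nonpositive conditional expectation given the past. Then there is a random $Z\ge0$ with*
$$\sum_sA_s\preceq2\sum_sB_s+ZI,\qquad\mathbb EZ\le10R^2\ln(r+1).$$

*Proof.* Let $G=A_s-2B_s$. Then $\beta G$ has operator norm at most $1$, and $G^2\preceq2A_s^2+8B_s^2\preceq R^2(2A_s+8B_s)$. Hence
$$e^{\beta G}\preceq I+\beta G+\beta^2G^2\preceq I+\tfrac65\beta(A_s-B_s).$$
The Golden–Thompson inequality gives $\operatorname{tr}W_{s+1}\le\operatorname{tr}(W_se^{\beta G})$. Thus $\mathbb E\operatorname{tr}W_{N+1}\le r$.

Let $Z$ be the positive part of the largest eigenvalue of $\sum_s(A_s-2B_s)$. Then $e^{\beta Z}\le1+\operatorname{tr}W_{N+1}$, and Jensen's inequality bounds $\mathbb EZ$. ∎

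Symmetrization and the comparison of random signs with Gaussians give
$$\mathbb E\Big\|M\sum_i(z_i-\mathbb Ez_i)\Big\|\le\sqrt{2\pi}\ \mathbb E\,\gamma\Big(M\sum_iz_i^{\otimes2}M^T\Big).$$
Apply Lemma 5 with $A_i=z_i^{\otimes2}$ and $B_i=\mathbb EA_i$. By (1), the right side is at most
$$\sqrt{2\pi}\,\big(\sqrt2\,\gamma(MSM^T)+\sqrt{\mathbb EZ}\,\gamma(MM^T)\big).$$
Since $\ln(r+1)\le L$, the lemma follows. ∎

## G Proof of Lemma 3

Consider decoders whose value lies in the reported cell. For such a decoder and $x\in\mathcal N$, put
$$D(\phi,x)=\mathbb E\big[(x-\phi(Y))^{\otimes2}\mid f=x\big]\preceq R_k^2I.$$
Write $D(\phi,P')$ for its average over $x\sim P'$. The conditional mean under $P'$ is such a decoder, and it minimizes $D(\phi,P')$ in the semidefinite order. Call the minimum $\Sigma'(P')$. Then $\Sigma'(P')\preceq\Sigma(P',Q)$. As a minimum of linear functions of $P'$, the map $\Sigma'$ is concave.

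Fix a positive definite $W$. The function $\operatorname{tr}(WD(\phi,P'))$ is linear in $P'$, and it is convex and continuous in $\phi$. The decoders form a weakly compact convex subset of $L_2$ of the measure $\sum_{x\in\mathcal N}\operatorname{law}(Y\mid f=x)$. By Sion's minimax theorem there are $\phi_W$ and $P_W$ with
$$\operatorname{tr}\big(WD(\phi_W,x)\big)\le\operatorname{tr}\big(W\Sigma'(P_W)\big)\quad\text{for all }x\in\mathcal N.\tag{14}$$

The server processes the training samples $x_1,\dots,x_N$ in order. At step $s$ it forms $W_s$ as in Lemma 5, with $R=R_k$, and sets
$$\phi^s=\phi_{W_s},\qquad P_s=P_{W_s},\qquad A_s=D(\phi^s,x_s),\qquad B_s=\Sigma'(P_s).$$
It returns $\phi=\frac1N\sum_s\phi^s$, whose values lie in the reported cell.

By (14) and Lemma 5,
$$\sum_sD(\phi^s,x_s)\preceq2\sum_s\Sigma'(P_s)+Z_1I.$$
The sample $x_s$ is independent of the past, which determines $\phi^s$. A second application of Lemma 5 therefore gives
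$$\sum_sD(\phi^s,P)\preceq2\sum_sD(\phi^s,x_s)+Z_2I.$$
Put $\bar P=\frac1N\sum_sP_s$. Convexity in $\phi$ and concavity of $\Sigma'$ yield
$$D(\phi,P)\preceq4\Sigma(\bar P,Q)+\frac{2Z_1+Z_2}NI.$$
By (1) and (2), $\mathbb E\gamma(D(\phi,P))\le2\rho+R_k\sqrt{30L/N}$. ∎

## H Proof of Lemma 4

**The prior.** Put $a=\alpha/\sqrt L$. Choose a smooth odd function $\psi$ with $|\psi|\le1/2$, $0\le\psi'\le1$, and $\psi(u)=u$ for $|u|\le1/4$. Let $\mathbb E_0$ denote expectation under the law of $(f,\zeta)$ in the statement.

For $\xi\in\mathbb R^r$, reweight this law by the density $1+\zeta\psi(\langle\xi,v(f)\rangle)$, and let $P_\xi$ be the resulting law of $\zeta f$. It is supported on $\mathcal F$ by symmetry. Its mean is
$$F_\xi=\mathbb E_0\big[f\,\psi(\langle\xi,v(f)\rangle)\big].$$
Draw $\xi\sim N(0,I)$, and run the protocol on $P_\xi$. Let $\pi(\xi)$ be the $P$-probability that $|\langle\xi,v(f)\rangle|>1/4$. Gaussian tail bounds give
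$$\max\big\{\mathbb E\pi(\xi),\ \mathbb E\|F_\xi-A\xi\|\big\}\le2e^{-1/(32a^2)}\le\frac1{2C}.\tag{15}$$

**Reduction to the posterior mean.** Fix $\theta_0\in\Theta$, and let $Y$ collect all the outputs. Since $F_{-\xi}=-F_\xi$,
$$\mathbb E[F_\xi(\theta_0)-\inf F_\xi]=\tfrac12\mathbb E\|F_\xi\|.$$
Conditioning on $Y$ gives $\mathbb E[F_\xi(\theta_0)-F_\xi(\hat\theta)]\le\mathbb E\|\mathbb E[F_\xi\mid Y]\|$. By (15), the average excess risk is at least
$$\tfrac12\mathbb E\|Ag\|-\mathbb E\big\|A\,\mathbb E[\xi\mid Y]\big\|-1/C.\tag{16}$$

**The posterior mean is small.** Relative to its law at $\xi=0$, the output $Y^i$ has density
$$p_i(\xi,Y^i)=1+\mathbb E_0\big[\zeta\psi(\langle\xi,v\rangle)\mid Y^i\big]\in[1/2,3/2].$$
Put $z_i=\nabla_\xi\ln p_i$. Gaussian integration by parts gives $\mathbb E[\xi\mid Y]=\mathbb E[\sum_iz_i\mid Y]$. Given $\xi$, the vectors $z_i$ are independent and centered, with $|z_i|\le2a$. Moreover,
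$$\nabla_\xi p_i=\mathbb E_0[\zeta v\mid Y^i]-\mathbb E_0\big[\zeta v\,(1-\psi'(\langle\xi,v\rangle))\mid Y^i\big].$$
Since $p_i\ge1/2$, it follows that
$$\sum_i\mathbb E[z_i^{\otimes2}\mid\xi]\preceq2\sum_i\mathbb E_0(\nabla_\xi p_i)^{\otimes2}\preceq4J+4ma^2\pi(\xi)I\preceq4\alpha^2(1+m\pi(\xi))I.$$

By (15), $m\,\mathbb E\pi(\xi)\le1$. Apply Lemma 2 conditionally on $\xi$, with $M=A$, and use Jensen's inequality. This gives
$$\mathbb E\big\|A\,\mathbb E[\xi\mid Y]\big\|\le\mathbb E\Big\|A\sum_iz_i\Big\|\le(8\sqrt2+16)\,\alpha\,\mathbb E\|Ag\|\le\tfrac14\mathbb E\|Ag\|.$$
Substituting in (16) proves the lemma. ∎

## I Removing the seeds

We use Newman's standard argument for replacing shared coins by private ones. Take an estimator with budget $C$. Let the machines round to $\mathcal N$, and replace the output by a nearest point of $K$. This at most doubles the worst-case error and adds $c/C$.

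Consider all inputs in $\mathcal N^m$ and all targets $F'$ in a $1/C$-net of $K$. There are at most $(3C)^{r(m+1)}$ cases, and in each of them $\|\hat F-F'\|\le2$.

By Hoeffding's inequality and a union bound, there is a list of $O(rm^3C^2L)$ values of the first seed with the following property. Choosing the seed uniformly from the list changes the expected error by at most $1/(mC)$ in every case. Replace the seeds of the other machines in the same way, one at a time.

Each machine now picks an entry of its list privately and sends the index, which takes $O(L)$ bits. The resulting protocol has no shared randomness and has budget $O(CL)$. Its error is at most twice the original error plus $c/C$. ∎
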